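\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Worst-Case Asymptotics of Policy Iteration\\ with Randomly Arriving Stopping Opportunities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dekker, Laeven, Schoenmakers and Vellekoop proved that policy iteration with a look-ahead window $\kappa$ converges when stopping opportunities arrive randomly. We determine how fast, for non-negative rewards, the myopic initial policy and exact conditional expectations. The worst-case relative error after $m$ iterations, measured against the first $n$ opportunities, is exactly the value of a finite game. For fixed $2\le\kappa<\infty$ it is asymptotic to $K_\kappa/(m-n/\kappa)$ when $m-n/\kappa$ tends to infinity and is $o(m)$. Here $K_2=1/2$ and $K_\kappa=(\log\kappa)^{1+o(1)}$. For bounded rewards, the same constant governs Poisson arrivals of high intensity. When the number of arrivals has a polynomial tail, we find the worst-case error under a moment bound on the reward, up to constants that depend on neither $m$ nor $\kappa$.
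\end{abstract}

\section{Introduction}
Policy iteration goes back to Howard (\cite{H60}). In optimal stopping, it replaces a stopping rule by one that continues whenever postponing the old rule is profitable. Kolodko and Schoenmakers (\cite{KS06}) allow postponement by up to $\kappa$ dates, and show that finitely many iterations suffice on a finite horizon; see also \cite{BS06}.

In markets with frictions, opportunities to stop may arrive at random times (\cite{DW02}), and their number need not be bounded. Dekker, Laeven, Schoenmakers and Vellekoop (\cite{DLSV}) extend the iteration to this setting. Their main theorem states that the iterates increase to the optimal policy and value, for every window. It gives no rate, and so does not distinguish between windows or between arrival processes.

This paper makes that theorem quantitative. We consider non-negative rewards and start from the myopic policy. Our approach is to record, for each opportunity, the last iteration that still stops there. This turns the worst-case error into the value of a game played on integer sequences.

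Other convergence results concern either related iterations or different methods. Forward improvement for Markov chains is studied in \cite{I06}, and with flexible windows in \cite{CIL21}. For diffusions, \cite{WZ26} obtain the rate $1/m$ for an iteration with increasing caps on the stopping intensity. The bounds for multi-step greedy iteration in \cite{EDSM18} rely on discounting. The dual expansion of \cite{CG18} has error at most $1/(m+1)$ for rewards in $[0,1]$, and \cite{AAIKS26} give a primal-dual scheme with relative error guarantees. These last two methods use pathwise extrema and do not cover the iteration of \cite{DLSV}.

Our contributions are as follows. First, we identify the worst-case error exactly with the value of the game. Second, we obtain a two-term expansion of the number of iterations needed for relative error $\delta$ over $n$ opportunities. For fixed $2\le\kappa<\infty$, this number is
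\begin{equation}\label{count}
\frac n\kappa+\frac{K_\kappa+o(1)}{\delta}\qquad(\delta\to0,\ n\delta\to\infty).
\end{equation}
We show that $K_2=1/2$, and that $K_\kappa$ has order $\log\kappa$ up to a power of $\log\log\kappa$. Third, we derive the worst-case error for given arrival processes: for all of them if $\kappa=1$, and for polynomial tails and high-intensity Poisson arrivals with larger windows.

The remainder is organized as follows. Section~\ref{sec:prel} introduces the problem and the game. Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:arr} applies it to specific arrivals. Section~\ref{sec:con} concludes. Proofs are in the Appendix.

\section{Policy Iteration on Random Times}\label{sec:prel}
\subsection{Problem definition}
As in \cite{DLSV}, opportunities arrive at stopping times $0=\tau_0<\tau_1<\cdots$ with $\tau_j\to\infty$, and the adapted reward $Z\ge0$ vanishes after a finite time $T$. Put $U_j=Z_{\tau_j}$, $\mathcal G_j=\mathcal F_{\tau_j}$ and $\E_j=\E[\,\cdot\mid\mathcal G_j]$. We assume $\E[\sup_jU_j]<\infty$ and write $Y$ for the Snell envelope of $U$.

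Fix $\kappa\in\mathbb N\cup\{\infty\}$. Starting from $\sigma^{(0)}_i=i$, the iteration is
\[
Y_i^{(m)}=\E_i\big[U_{\sigma_i^{(m)}}\big],\qquad
\sigma_i^{(m+1)}=\inf\Big\{j\ge i:\ U_j\ge\sup_{j\le k\le j+\kappa}\E_j\big[Y_k^{(m)}\big]\Big\}.
\]
Let $\eps_\kappa(m,n)$ be the smallest $\eps\ge0$ such that
\begin{equation}\label{def}
Y_i^{(r+m)}\ge(1-\eps)\,\E_i\big[Y_\theta^{(r)}\big]
\end{equation}
in every such model, for all $i,r\ge0$ and all stopping times $i\le\theta\le i+n$. Since $Y^{(0)}=U$, the case $r=0$ compares the $m$-th policy with the best use of the next $n$ opportunities.

\subsection{An equivalent finite game}
An adversary chooses \emph{levels} $\ell_0,\dots,\ell_{n-1}\in\{0,\dots,m\}$ and a time $\theta\in\{0,\dots,n\}$. A particle is awake at time $0$ with \emph{energy} $m$. Suppose that it is awake at $t<n$ with energy $e$.
\begin{itemize}
\item If $e>\ell_t$, it is awake at $t+1$ with the same energy.
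\item If $e\le\ell_t$, it is \emph{hit}. Its energy becomes $\ell_t-1$, and it chooses an integer $u$ with $t<u\le t+\kappa$ as a function of $\ell_0,\dots,\ell_t$. It sleeps strictly between $t$ and $u$, and is awake at $u$. A hit at level $0$ kills it.
\end{itemize}
The particle wins if it reaches time $\theta$ alive and awake. All choices $u>n$ are equivalent, so the game is finite.

\begin{proposition}\label{prop:game}
The number $\eps_\kappa(m,n)$ equals the minimum, over randomized rules of the particle, of the maximum over $(\ell,\theta)$ of the probability of losing. Moreover, there is a finite model with rewards in $[0,1]$, vanishing after index $n$, in which $U_\theta=1$ for a stopping time $\theta\le n$ and $\E[Y_0^{(m)}]=1-\eps_\kappa(m,n)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:game}.
\end{proof}

\section{Speed of Policy Improvement}\label{sec:main}
\begin{theorem}\label{thm:main}
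For $m,n\in\mathbb N$ put $s=m-n/\kappa$ and $b=\log_2(2n/m)$. There are absolute constants $c,C>0$ such that the following hold.
\begin{itemize}
\item[(i)] $\eps_\kappa(m,n)=0$ if $m\ge n$, and $\eps_\kappa(m,n)=1$ if $s<0$.
\item[(ii)] Let $m<n$. Then
\begin{align*}
\eps_\kappa(m,n)&\ge c\min\Big\{1,\frac b{1+s}\Big\}&&\text{if }s\ge0,\\
\eps_\kappa(m,n)&\le C\,\frac{b\,(\log_22b)^{12}}{s}&&\text{if }s\ge Cb^2(\log_22b)^{12}.
\end{align*}
\item[(iii)] For each $2\le\kappa<\infty$ there is a constant $K_\kappa$ such that
\[
s\,\eps_\kappa(m,n)\to K_\kappa\qquad\text{as }s\to\infty\text{ and }s/m\to0.
\]
We have $K_2=1/2$ and $cb_\kappa\le K_\kappa\le Cb_\kappa(\log_22b_\kappa)^{12}$, where $b_\kappa=\log_22\kappa$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:lower}--\ref{app:limit}.
\end{proof}

As $\eps_\kappa$ is non-increasing in $m$, part (iii) gives \eqref{count}. Part (ii) shows that no rate holds uniformly in the number of opportunities, even for $\kappa=\infty$. Together with $\eps_\kappa\le1$, it also gives
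\begin{equation}\label{crude}
\eps_\kappa(m,n)\le C'b^3/s\qquad(m<n,\ s>0),
\end{equation}
with an absolute constant $C'$.

\section{The Role of the Arrival Process}\label{sec:arr}
Fix an arrival process and $\alpha\in(1,\infty]$. Let $\mathcal E_\kappa(m)$ be the supremum of $\E[Y_0-Y_0^{(m)}]$ over rewards with $\|\sup_jU_j\|_\alpha\le1$. This is the moment condition of \cite{DLSV}, normalized. Rewards may depend on additional independent signals revealed at the opportunities. That is, $\mathcal G_j$ may be replaced by $\mathcal G_j\vee\mathcal H_j$ for an independent filtration $(\mathcal H_j)$. Put
\[
\vartheta=1-1/\alpha,\qquad f(n)=\PP(\tau_n\le T)^\vartheta.
\]

\begin{theorem}\label{thm:arr}
\begin{itemize}
\item[(i)] For every arrival process, $\vartheta f(m+1)\le\mathcal E_1(m)\le f(m+1)$.
\item[(ii)] If $f(n)\asymp n^{-g}$ for some $g>0$, then
\[
\mathcal E_\kappa(m)\asymp m^{-g}\big(\kappa^{-g}+m^{-1}\big),
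\]
with constants independent of $m\in\mathbb N$ and $\kappa\in\mathbb N\cup\{\infty\}$.
\item[(iii)] Let the arrivals be Poisson with rate $\lambda$, let $\alpha=\infty$, and fix $2\le\kappa<\infty$. Put $\Lambda=\lambda T$ and $s=m-\Lambda/\kappa$. If $\Lambda\to\infty$, $s/\Lambda\to0$ and $s/\sqrt{\Lambda\ln\Lambda}\to\infty$, then $s\,\mathcal E_\kappa(m)\to K_\kappa$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:arr}.
\end{proof}

Polynomial tails arise, for example, from a Poisson process with a Pareto distributed intensity. For such arrivals, every fixed finite window has the same order of worst-case error. The unrestricted window gains exactly one power of $m$, and a window of order $m^{1/g}$ already achieves this gain.

\section{Conclusion}\label{sec:con}
We have expressed the worst-case error of policy iteration as the value of a finite game, and used this to obtain rates in the convergence theorem of \cite{DLSV}. Some gaps remain. We have no closed form for $K_\kappa$ when $\kappa\ge3$, and we do not know whether the factor $(\log_22b)^{12}$ can be removed. Theorem~\ref{thm:main} does not determine the error for $b\ll s\ll b^2(\log_22b)^{12}$. Finally, our worst-case rewards depend on $m$, and we have not considered simulation error.

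\begin{thebibliography}{99}
\bibitem{AAIKS26} A.~AmaniHamedani, A.~Aouad, S.~I\c{s}{\i}k, T.~Kesselheim and A.~Saberi (2026). Bayesian optimal stopping: invincible prophets and achievable philosophers. arXiv:2611.26829.
\bibitem{BS06} C.~Bender and J.~Schoenmakers (2006). An iterative method for multiple stopping: convergence and stability. \emph{Adv. Appl. Probab.} 38.
\bibitem{CG18} Y.~Chen and D.~A.~Goldberg (2018). Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.
\bibitem{CIL21} S.~Christensen, A.~Irle and J.~P.~Lemburg (2021). Flexible forward improvement iteration for infinite time horizon Markovian optimal stopping problems. arXiv:2111.13443.
\bibitem{DLSV} J.~A.~Dekker, R.~J.~A.~Laeven, J.~G.~M.~Schoenmakers and M.~H.~Vellekoop (2023). Optimal stopping with randomly arriving stopping opportunities. arXiv:2311.11098.
\bibitem{DW02} P.~Dupuis and H.~Wang (2002). Optimal stopping with random intervention times. \emph{Adv. Appl. Probab.} 34.
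\bibitem{EDSM18} Y.~Efroni, G.~Dalal, B.~Scherrer and S.~Mannor (2018). Beyond the one step greedy approach in reinforcement learning. arXiv:1802.03654.
\bibitem{H60} R.~A.~Howard (1960). \emph{Dynamic Programming and Markov Processes}. MIT Press.
\bibitem{I06} A.~Irle (2006). A forward algorithm for solving optimal stopping problems. \emph{J. Appl. Probab.} 43.
\bibitem{KS06} A.~Kolodko and J.~Schoenmakers (2006). Iterative construction of the optimal Bermudan stopping time. \emph{Finance Stoch.} 10.
\bibitem{ST83} D.~D.~Sleator and R.~E.~Tarjan (1983). A data structure for dynamic trees. \emph{J. Comput. System Sci.} 26.
\bibitem{WZ26} Z.~Wang and Z.~Zhou (2026). Increasing-cap policy iteration for multidimensional optimal stopping. arXiv:2612.36162.
\end{thebibliography}

\appendix
\section{Proofs and Auxiliary Results}
\subsection{The game}\label{app:game}
We first recall the improvement property of \cite{KS06,DLSV}:
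\begin{equation}\label{imp}
Y_j^{(m+1)}\ge\widetilde Y_j:=\sup_{j\le k\le j+\kappa}\E_j\big[Y_k^{(m)}\big].
\end{equation}
All values vanish once $\tau_j>T$, so $\sigma_j^{(m+1)}$ is finite. The term $k=j$ equals either $U_j$ or the term $k=j+1$. On $\{U_j<\widetilde Y_j\}$ it can thus be dropped, and $\widetilde Y_j\le\E_j[\widetilde Y_{j+1}]$. Since $\widetilde Y_j\le\E_j[\sup_kU_k]$, optional sampling at $\sigma_j^{(m+1)}$ gives \eqref{imp}. Consequently $Y^{(m)}$ increases in $m$, and the events $\{\sigma_j^{(m)}=j\}$ decrease in $m$.

\medskip
\begin{proof}[Proof of Proposition~\ref{prop:game}]
Let $v$ be the minimax losing probability. To prove \eqref{def} with $\eps=v$, we may take $i=0$. Let $\ell_t$ be the largest $e\in\{1,\dots,m\}$ with $\sigma_t^{(r+e)}=t$, or $0$ if there is none. Fix a deterministic rule. If the particle reaches $t$ alive with energy $e$ and is next awake at $u\ge t$, put $X_t=\E_t[Y_u^{(r+e)}]$. Otherwise put $X_t=0$.

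The process $X$ is a supermartingale. Steps without a hit are martingale steps, because policy $r+e$ does not stop at $t$ when $e>\ell_t$. At a hit with $\ell_t\ge1$, \eqref{imp} gives
\[
Y_t^{(r+e)}=U_t=Y_t^{(r+\ell_t)}\ge\E_t\big[Y_u^{(r+\ell_t-1)}\big].
\]
Hence $Y_0^{(r+m)}\ge\E_0[Y_\theta^{(r)}1_{\{\text{win}\}}]$. Averaging over an optimal randomized rule gives $\eps_\kappa(m,n)\le v$.

Conversely, by the minimax theorem there is a law for $(\ell,\theta)$ against which every rule loses with probability at least $v$. Let $\mathcal G_t$ be generated by $\theta\wedge(t+1)$ and the levels $\ell_u$ with $u\le t$ and $u<\theta$. Put $V^{-1}=0$. For $0\le e\le m$ and $t\ge\theta$, put $V_t^e=U_t=1_{\{t=\theta\}}$. For $t<\theta$ define, backwards in time,
\[
U_t=\max_{t<u\le t+\kappa}\E_t\big[V_u^{\ell_t-1}\big],\qquad
V_t^e=\begin{cases}U_t,&e\le\ell_t,\\ \E_t[V_{t+1}^e],&e>\ell_t.\end{cases}
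\]
Then $\E[V_0^m]$ is the winning probability of a rule, so it is at most $1-v$. We claim that
\begin{equation}\label{Vimp}
V_t^e\ge\E_t\big[V_u^{e-1}\big]\qquad(t\le u\le t+\kappa).
\end{equation}
This is clear for $t\ge\theta$ and for $e=0$. Otherwise assume it at later times, where $V$ is then non-decreasing in $e$. For $u>t$, use \eqref{Vimp} at $t+1$ if $e>\ell_t$, and monotonicity at $u$ if $e\le\ell_t$. For $u=t$, only the case $e=\ell_t+1$ is not immediate, and there $V_t^e\ge\max_{t<u\le t+\kappa}\E_t[V_u^{\ell_t}]\ge U_t$.

In particular $V^e\ge V^0=U=Y^{(0)}$. Suppose that $Y^{(e-1)}\le V^{e-1}$. By \eqref{Vimp}, policy $e$ stops at every $t$ with $t\ge\theta$ or $\ell_t\ge e$. Up to the first such time, $V^e$ is a martingale dominating $U$. Hence $Y^{(e)}\le V^e$. By induction $\E[Y_0^{(m)}]\le1-v$, while $U_\theta=1$. This model fits our setting with $\tau_j=jT/n$.
\end{proof}

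\subsection{Lower bounds}\label{app:lower}
If $m\ge n$, a particle that never sleeps wins. Next, for times $0=t_0<\dots<t_m<n$, take $\ell_{t_i}=m-i$ and level $0$ elsewhere. To survive step $t_m$, the particle must, for some $i<m$, be hit at $t_i$ and sleep through $t_{i+1}$. This is impossible if $t_i=i\kappa$, which proves Theorem~\ref{thm:main}(i).

Now let $m<n$ and $s\ge0$. Put $m_1=\min\{m,\lceil2s\rceil+2\}$ and $n_1=n-(m-m_1)\kappa$, with $0\cdot\infty=0$. If $m_1<m$, then $n_1=(m_1-s)\kappa\ge(m_1/2+1)\kappa$. So in all cases $n_1>m_1$ and $n_1/m_1\ge n/(2m)$.

Let the first $m-m_1$ gaps $t_{i+1}-t_i$ equal $\kappa$, and continue with $M$ independent \emph{rounds}. A round starts with range $A$. At range $x$, the next gap $y$ is uniform on $\{1,\dots,x\}$, and the range becomes $x'=\lfloor y/2\rfloor$. The round ends when the range is $0$. From the start of a gap $y$, the round therefore lasts at most $2y-1$ more steps.

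If $n_1<12m_1$, take $A=1$ and $M=m_1$. Otherwise take $A=\lfloor n_1/(12m_1)\rfloor$ and $M=\lceil4m_1/\ln(A+1)\rceil\le6m_1$. In both cases the rounds end before time $n$, and $M=O(1+(1+s)/b)$.

The rounds supply at least $m_1$ gaps with probability at least $1/2$. This is clear in the first case. In the second, each gap lowers $\ln(x+1)$ in conditional mean by
\[
\E\ln\frac{x+1}{x'+1}\le\ln2+\E\ln\frac xy<2.
\]
Completing $M$ rounds requires a total decrease of $M\ln(A+1)\ge4m_1$, so Markov's inequality applies.

Assign level $m-i$ to the times $t_i$ with $i\le m$ that were produced, and level $0$ elsewhere. Take an optimal rule, with losing probability at most $\eps=\eps_\kappa(m,n)$. For every integer $k$ we have $\PP(y\le k)\le2\PP(2y-1\le k)$. So a sleep begun at $t_i$ is at most twice as likely to include $t_{i+1}$ as to include the end of that round. Different sleeps are disjoint, and the particle is asleep at the end of a given round with probability at most $\eps$. Hence $(1-\eps)/2\le2M\eps$, that is, $\eps\ge1/(4M+1)$. This is the lower bound in Theorem~\ref{thm:main}(ii).

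\subsection{From marking schemes to rules}\label{app:conv}
Let $2\le\kappa<\infty$ and $q(t)=\lfloor t/\kappa\rfloor$. For an integer sequence $(\ell_t)$, the \emph{height} at $t$ is $h_t=\ell_t+q(t)$. A \emph{descent} consists of times $t_0<\dots<t_L$ such that
\[
\ell_{t_i}=\ell_{t_0}-i,\qquad \ell_t<\ell_{t_i}\quad(t_i<t\le t_L).
\]
A \emph{scheme} creates finitely many \emph{marks} at each time $t$, as a function of $\ell_0,\dots,\ell_t$. A mark has an integer label, a non-negative weight and an expiry $v<t+\kappa$, and it \emph{covers} the times in $(t,v]$. The \emph{load} of a scheme is the supremum, over sequences and times, of the total weight covering that time.

A mark \emph{scores} on a descent if, for some $i<L$, it has label $\ell_{t_i}$, is created by time $t_i$, and covers $t_{i+1}$. The score is the total weight of such marks. Let $D(w)$ be the supremum of the scores that a scheme of load at most $1$ can guarantee on all descents from height $0$ to height $-w$, in all sequences with non-positive heights.

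\begin{lemma}\label{lem:conv}
Let $0<\gamma\le1/2$ and $w_0,w,p\in\mathbb N$ satisfy $D(w_0)>0$, $D(w)>4/\gamma$ and $m-n/\kappa\ge w_0+pw$. Then
\[
\eps_\kappa(m,n)\le\frac{1+4\kappa w\gamma^p}{(1-\gamma)D(w_0)}.
\]
\end{lemma}
\begin{proof}
\emph{The rule.} Fix $\eta>1/D(w_0)$, and put $\eta_j=\eta\gamma^j$ and $\bar\eta_j=\sum_{i\ge j}\eta_i$. Let $z_0=m$ and $z_j=m-w_0-(j-1)w$ for $j\ge1$. By scaling and translation, there is for each $j\ge0$ a scheme of load at most $\eta_j$, run on the truncated levels $\min\{\ell_t,z_j-q(t)\}$, with the following property. On descents from height $z_j$ to $z_{j+1}$, it scores more than $1$ if $j=0$, and more than $2\bar\eta_{j-1}$ if $j\ge1$.

We describe a randomized rule as a unit mass of particles indexed by $[0,1]$. Suppose that $z_{j+1}<h_t\le z_j$. The particles hit at $t$ are assigned, in order of index, to the marks of scheme $j$ that have label $\ell_t$ and cover $t+1$. This continues until each such mark is \emph{full}, meaning that it has received mass equal to its weight, or no particles are left. Assigned particles sleep through the expiry of their mark. At all other hits, particles choose $u=t+1$.

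In the analysis we let killed particles continue, with energy $-1$. The height of a particle with energy $e$ at time $t$ is $e+q(t)$. A sleeping particle of height below $z_j$ was assigned by a scheme of index at least $j$. So at any time these particles have mass at most $\bar\eta_j$.

\emph{An invariant.} Let $\mu_j(t)$ be the mass of height below $z_j$ after step $t$. We show by induction on $j\ge0$ that
\begin{equation}\label{inv}
\mu_{j+1}(t)\le2\bar\eta_j\quad\text{for all }t.
\end{equation}
This mass is initially zero and can increase only when $h_t=z_{j+1}$. Fix such a $t$, and let $\mathcal P$ be the set of particles with energy below $\ell_t$ after step $t$.

Put $u_0=t$, and let $u_{i+1}$ be the last time before $u_i$ with level above $\ell_{u_i}$. Continue as long as $h_{u_i}<z_j$, the time $u_{i+1}$ exists, and $\ell_{u_{i+1}}=\ell_{u_i}+1$. Each such step raises the height by at most one. There are three ways to stop.

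(a) $h_{u_i}<z_j$ and $u_{i+1}$ does not exist. Then all levels so far are below $m$, and $\mathcal P$ is empty.

(b) $h_{u_i}<z_j$ and $\ell_{u_{i+1}}\ge\ell_{u_i}+2$. Particles with energy above $\ell_{u_i}$ after step $u_{i+1}$ are not hit again up to $t$. The others were asleep at $u_{i+1}$, with height below $z_j$. So $\mathcal P$ has mass at most $\bar\eta_j$.

(c) $h_{u_i}=z_j$. Cut the descent $u_i<\dots<u_0$ at its first time of height $z_{j+1}$, and call the result $t_0<\dots<t_L$. It is also a descent for the truncated levels, and $z_{j+1}<h_{t_k}\le z_j$ for $k<L$.

Suppose that every scoring mark of scheme $j$ is full by its time $t_k$. The particles of such a mark have energy $\ell_{t_{k+1}}$, sleep through $t_{k+1}$, and are not hit again up to $t$. Different scoring marks thus hold disjoint sets of particles. All of these had energy below $\ell_{t_0}$ after step $t_0$, since particles of higher energy are not hit in $(t_0,t]$. The score is then at most $\mu_j(t_0)$. This contradicts the choice of scheme $j$, by $\mu_0\le1$ or the induction hypothesis.

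So some scoring mark is not full after its step $t_k$, and all particles hit at $t_k$ were assigned. Each particle in $\mathcal P$ had energy below $\ell_{t_k}$ after that step. It was therefore either assigned at $t_k$, or asleep at $t_k$ with height below $z_j$. This proves \eqref{inv}.

\emph{The losing probability.} The sleeping mass is at most $\bar\eta_0$. A particle killed at a time $t$ with $q(t)=q(n)-a$ has height below $n/\kappa-a\le z_{p+1+\lfloor a/w\rfloor}$. By \eqref{inv}, the total mass killed is at most $\kappa w\sum_{j\ge p}2\bar\eta_j\le4\kappa w\gamma^p\bar\eta_0$. Now let $\eta\downarrow1/D(w_0)$.
\end{proof}

\subsection{An explicit scheme}\label{app:scheme}
Let $d\ge2$ be the smallest power of two with $2^d\ge\kappa$. Put
\[
\beta=\log_22d,\qquad G=2^{10}\beta^3,\qquad R=48Gd^2.
\]
Since $\log_22R\le13\beta$, we have
\begin{equation}\label{par}
48\beta^2\log_22R+6\le G.
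\end{equation}

\begin{lemma}\label{lem:scheme}
If $w\ge52Gd$, then $D(w)\ge w/(96dG^4)$.
\end{lemma}
\begin{proof}
We construct a scheme with unit weights and load at most $2dG^2$ that scores at least $w/(48G^2)$. Its selection rule is an online version of the heavy-path idea of \cite{ST83}.

\emph{Step 1: Cells and frames.} A \emph{block} is a maximal interval on which $q$ is constant. For $0\le k\le d$, cut each block from the left into \emph{cells of rank $k$}, of length $2^k$ except possibly the last. The cells of a block form a binary tree, with the block as its root. Cells of different rank are regarded as distinct. Write $I^-$ and $I^+$ for the left and right child of $I$; the latter may be absent. Write $I_k(\cdot)$ for the ancestor of rank $k$, and $H(I)=\max_{t\in I}\ell_t$.

The \emph{predecessors} of $I$ are the left siblings of $I$ and of its ancestors, together with the $R$ preceding blocks, as far as these exist. The \emph{anchors} of $I$ are the numbers $H(J)-1,\dots,H(J)-R$, for predecessors $J$. A \emph{record} of $I$ is a time in $I$ whose level is an anchor of $I$ and exceeds all earlier levels in $I$. A cell has at most $(d+R)R\le2R^2$ records.

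A \emph{frame} is a triple $(a,a',k^*)$. Here $a\ge0$ is a multiple of a power of two $S$, $a'=a+2S\le d$, and $k^*=2^e\lceil a'/2^e\rceil$ for some integer $e\ge0$ with $2^e\le d$. There are at most $\beta$ values of $S$, and at most $\beta d/S$ frames for each.

For a given frame, a cell $J$ of rank $a$ is \emph{selected} if it contains at least one record of $I_{k^*}(J)$, and at least as many as the part of $I_{a'}(J)$ before $J$. Each selection at least doubles the running count. So a cell of rank $a'$ contains at most $1+\log_2(2R^2)=2\log_22R$ selected cells.

\emph{Step 2: The marks.} To mark a label on an interval is to create a mark at its first time that expires at its last time.
\begin{itemize}
\item[(M1)] On every right child $I^+$, mark $H(I^-)-1,\dots,H(I^-)-G$. On every block, mark $H(J)-1,\dots,H(J)-G$ for each of the $2G$ preceding blocks $J$.
\item[(M2)] For every frame and every cell $W$ of rank $a'$, mark on $W$ the largest level in the part of $I_{k^*}(W)$ before $W$, if that part is non-empty.
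\item[(M3)] For every frame, every selected $J$ and every $a<k\le a'$ for which $I_k(J)^+$ exists, put $y=H(I_k(J)^+)$. Mark $y-1,\dots,y-G$ on the part of $I_{a'}(J)$ after $I_k(J)$.
\end{itemize}
Each mark depends only on earlier levels. By \eqref{par}, the load is at most
\[
(dG+2G^2)+2\beta d+\sum_S\frac{\beta d}S\cdot2\log_22R\cdot2SG\le2dG^2.
\]

\emph{Step 3: Forks and chains.} Fix a descent as in the definition of $D(w)$, and let $\Sigma$ be its score. Levels after $t_L$ do not affect $\Sigma$, so we take them below $\ell_{t_L}$. Let $c(I)$ be the number of descent times in $I$. If $c(I)\ge1$, then $H(I)$ is the level at the first of them. For cells containing $t_0$, this uses $h_t\le0=h_{t_0}$.

A \emph{fork} is a cell both of whose children contain descent times. Forks correspond to pairs $(t_{i-1},t_i)$ within one block. Let $P$ be their number, and let $Q$ count the blocks between $t_0$ and $t_L$ with no descent time. Then $w=L-q(t_L)+q(t_0)=P-Q$, so $w\le P$ and $Q\le P$.

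\emph{Chain $i$} consists of the forks whose first descent time is $t_i$. They are nested, $F_1\subset\dots\subset F_r$, with ranks $k_1<\dots<k_r$. We have $c(F_1^-)=1$ and $c(F_{p+1}^-)=c(F_p)$. We consider only non-empty chains.

For $i\ge1$, define $(J_i,W_i)=(F^-,F^+)$ if the pair $(t_{i-1},t_i)$ corresponds to a fork $F$. Otherwise let $J_i$ and $W_i$ be the blocks of $t_{i-1}$ and $t_i$. The cells $J_i$ are distinct, chain $i$ lies in $W_i$, and $\ell_{t_i}=H(J_i)-c(J_i)$.

Call chain $i$ \emph{caught} if $i\ge1$, $c(J_i)\le G$ and, in the case of blocks, $J_i$ is among the $2G$ blocks preceding $W_i$. A caught chain yields a scoring mark (M1) on $W_i$. So there are at most $\Sigma$ caught chains.

Call a chain \emph{long} if $r\ge G$, and \emph{large} if $c(F_r)>G$. Let $P^*$ count the forks in long chains. A large chain that is not long has a first $p$ with $c(F_p^+)\ge2$. Then $c(F_p^-)=p\le G$, so the chain starting in $F_p^+$ is caught. Hence there are at most $\Sigma+P^*/G$ large chains, with at most $G\Sigma+P^*$ forks in total.

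If chain $i\ge1$ is not caught, there are three possibilities: $J_i$ is the left child of a fork in a large chain; $J_i$ is a block whose first descent time starts a large chain; or $W_i$ follows $2G$ blocks with no descent time. So there are at most $1+\Sigma+2(G\Sigma+P^*)+Q/(2G)$ chains. Chains that are not long have fewer than $G$ forks, and $Q\le P$. It follows that
\begin{equation}\label{P}
P\le2G+6G^2\Sigma+6GP^*.
\end{equation}

\emph{Step 4: Long chains.} Call chain $i$ \emph{anchored} if $i\ge1$, $c(J_i)\le R$ and $J_i$ is a predecessor of $W_i$. At each positive rank, at most $P/R$ cells have $c>R$. So at most $1+dP/R+Q/R$ chains are not anchored, and they contain at most $d+2d^2P/R$ forks.

Fix an anchored long chain $i$, and write $I_k=I_k(t_i)$. For $k\le k_r$, the level $\ell_{t_i}=H(I_k)$ is an anchor of $I_k$. For $p\le r-2$, let $S$ be the smallest power of two with $S\ge k_{p+2}-k_p$. Put $a=S\lfloor(k_p-1)/S\rfloor$ and $a'=a+2S$, so that
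\[
a<k_p\le a+S,\qquad k_{p+2}\le a'.
\]
Since $k_{p+2}-k_p>S/2$, at most four indices $p$ give the same pair $(a,a')$.

If $a'\le k_r$, let $k^*$ be the smallest number of the form $2^e\lfloor k_r/2^e\rfloor$ that is at least $a'$. It takes at most $\beta$ values along the chain. For the largest $e$ representing $k^*$, minimality gives $k^*-2^e<a'$. Thus $(a,a',k^*)$ is a frame. For $k\le k^*$, let $N_k$ count the records of $I_{k^*}$ in $I_k$.

Call $p$ \emph{exceptional} if $a'>k_r$ or $N_{a'}>2N_a$. For each $S$, at most two pairs have $a<k_r<a'$. For fixed $S$, $k^*$ and parity of $a/S$, the intervals $(a,a']$ are disjoint. As $N_k$ is non-decreasing and at most $2R^2$, at most $2\log_22R$ of them have $N_{a'}>2N_a$. By \eqref{par}, the number of exceptional indices is at most
\[
4(2\beta+4\beta^2\log_22R)\le G/2-3.
\]

Let $p$ be non-exceptional with $c(F_p^+)\le G$. We find a scoring mark.
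\begin{itemize}
\item Suppose that $N_{a'}=0$. The first time in $I_{k^*}$ with level $\ell_{t_i}$ is a record, so it precedes $I_{a'}$. The mark (M2) on $I_{a'}$ then has label $\ell_{t_i}$. It scores because $t_i,t_{i+1}\in I_{a'}$.
\item Suppose that $N_{a'}\ge1$. Then $I_a$ is selected. The first descent time $t_u$ after $F_p$ has level $H(F_p^+)-c(F_p^+)$, and $t_u,t_{u+1}\in F_{p+2}\subset I_{a'}$. So a mark (M3) with $k=k_p$ scores.
\end{itemize}
The mark determines its frame and the cell $I_{a'}$, whose first descent time is $t_i$. It is therefore found for at most four forks in all.

Each fork with $c(F^+)>G$ has a large chain starting in $F^+$, so there are at most $\Sigma+P^*/G$ such forks. There are at most $P^*/G$ long chains. Counting also the last two forks of each, we get
\[
P^*\le\Big(d+\frac{2d^2P}R\Big)+\Big(\frac G2-1\Big)\frac{P^*}G+\Big(\Sigma+\frac{P^*}G\Big)+4\Sigma.
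\]
Thus $P^*\le2d+4d^2P/R+10\Sigma$. Substituting into \eqref{P} gives $w\le P\le26Gd+24G^2\Sigma$, and so $\Sigma\ge w/(48G^2)$.
\end{proof}

To prove the upper bound in Theorem~\ref{thm:main}(ii), replace $\kappa$ by $\kappa'=\min\{\kappa,\lceil2n/m\rceil\}\ge2$. This only restricts the particle. We have $s'=m-n/\kappa'\ge s/2$ and $d\le4b$. Apply Lemma~\ref{lem:conv} with
\[
\gamma=\tfrac12,\qquad w=800dG^4,\qquad p=\lceil\log_2(4\kappa'w)\rceil,\qquad w_0=\lfloor s'/2\rfloor.
\]
Since $pw=O(d^2\beta^{12})$, its hypotheses follow from Lemma~\ref{lem:scheme} once $C$ is large enough. We obtain $\eps_\kappa(m,n)\le4/D(w_0)=O(d\beta^{12}/s)$, as required.

\subsection{The limiting constant}\label{app:limit}
Define $K_\kappa=\limsup_{w\to\infty}w/D(w)$, which is finite by Lemma~\ref{lem:scheme}. Fix $\gamma$, and then $w$ with $D(w)>4/\gamma$. Lemma~\ref{lem:conv}, with $w_0=\lfloor(1-\gamma)s\rfloor$ and $p=\lfloor\gamma s/w\rfloor$, gives $\limsup s\,\eps_\kappa(m,n)\le K_\kappa/(1-\gamma)^2$. Letting $\gamma\downarrow0$ gives the upper half of Theorem~\ref{thm:main}(iii).

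For the lower half, write $\eps=\eps_\kappa(m,n)$. Suppose that $s\eps\to K'<K''$ along a sequence with $s\to\infty$ and $s/m\to0$. We must show that $K_\kappa\le K''$.

Call a scheme \emph{plain} if each mark's label is the level at its creation. A \emph{piece} is a finite sequence $\ell_0=0,\ell_1,\dots,\ell_{t_L}$ with a descent $0=t_0<\dots<t_L$. Its \emph{excess} is $x=L-t_L/\kappa$.

\emph{Claim: for every finite set $\mathcal X$ of pieces, some plain scheme of load at most $1$ scores at least $x/K''-1$ on each piece in $\mathcal X$.}

Suppose not, and take an optimal rule of the particle, with wake-up times at most $n+1$. It defines a plain scheme. At time $t$, create a mark with expiry $u-1$ and weight $\eps^{-1}\PP(\text{hit at }t\text{ and choose }u)$, for each $u\ge t+2$. Create nothing after histories that cannot occur in the game. The load is at most $1$.

Build a level sequence from $\ell_0=m$ as follows. At the current endpoint, the marks created from then on form a plain scheme, after translation. Append a translated piece of $\mathcal X$ on which they score less than $x/K''-1$; necessarily $x>K''$. Earlier marks that score on this piece cover its starting time, so they add at most $1$. The total score on the piece is thus below $x/K''$.

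Stop as soon as the total excess reaches $s+1$. This takes $O(s)=o(m)$ steps and levels, so far along the sequence the construction stays within the game. Then descend to level $0$ with gaps $\kappa$ and intermediate levels $0$; these gaps admit no scoring marks. The result is a descent $0=t_0<\dots<t_m\le n-\kappa$ with score at most $(s+O(1))/K''$.

Consider a particle that survives step $t_m$. Its last hit was at level $\ell_{t_i}$ for some $i<m$, at a time no later than $t_i$. As it is not hit at $t_{i+1}$, that hit started a sleep through $t_{i+1}$. Hence the survival probability is at most $\eps$ times the score, and
\[
1-\eps\le\eps\,(s+O(1))/K''\to K'/K''<1.
\]
Since $\eps\to0$, this is a contradiction, and the claim follows.

A plain scheme of load at most $1$ is specified by countably many weights in $[0,1]$. Each load constraint and each score involves only finitely many of them. A diagonal argument therefore gives one scheme for which the claim holds for all pieces.

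On a sequence with non-positive heights, restart this scheme, translated, at every time of height $0$. Omit the marks created in the first $\kappa$ steps of each run. Marks from different runs then never cover the same time, and each run omits weight at most $\kappa$.

Take a descent from height $0$ to $-w$. The last time of height $0$ before $t_L$ is a descent time, because $h_t\le h_{t_{i+1}}$ for $t_i<t<t_{i+1}$. From that time on, the descent is a translated piece of excess at least $w-1$. Thus $D(w)\ge(w-1)/K''-1-\kappa$, and $K_\kappa\le K''$. This proves convergence. The bounds on $K_\kappa$ follow from part (ii), since $b\to b_\kappa$.

For $\kappa=2$, create at every time $t$ a unit mark with label $\ell_t$ and expiry $t+1$. The score is the number of gaps of length one, which is at least $2L-(t_L-t_0)\ge2w-2$. Conversely, no scheme of load at most $1$ scores more than $2w$ on $\ell_t=-t$, $0\le t\le2w$. Hence $K_2=1/2$.

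\subsection{Specific arrival processes}\label{app:arr}
\begin{lemma}\label{lem:arr}
Let $n\in\mathbb N$, let $0=n_0<\dots<n_p$, and let $m_1+\dots+m_p\le m$ with $m_a\in\mathbb N$. Then
\[
\vartheta f(n)\,\eps_\kappa(m,n)\le\mathcal E_\kappa(m)\le\sum_{a=1}^p\eps_\kappa(m_a,n_a-n_{a-1})f(n_{a-1}+1)+f(n_p+1).
\]
\end{lemma}
\begin{proof}
Take an independent copy of the finite model in Proposition~\ref{prop:game}, with rewards $U'$ and policy values $Y'^{(r)}$. Put $\Pi_j=\PP(\tau_n\le T\mid\mathcal G_j)$ and $U_j=\Pi_jU'_j$. This reward vanishes when $\tau_j>T$. It arises from $Z_t=U_j$ for $\tau_j\le t<\tau_{j+1}$, $t\le T$.

The martingale $\Pi$ is absorbed at zero. While it is positive, it cancels from the improvement test by independence. Induction gives $Y_j^{(r)}=\Pi_jY_j'^{(r)}$. So the expected error is at least $\PP(\tau_n\le T)\eps_\kappa(m,n)$. Doob's inequality gives $\|\sup_j\Pi_j\|_\alpha\le\PP(\tau_n\le T)^{1/\alpha}/\vartheta$, and rescaling proves the lower bound.

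For the upper bound, let $\rho$ be the first optimal stopping index. Then $Y_{\cdot\wedge\rho}$ is a martingale closed by $U_\rho$, and $Y^{(r)}_\rho=U_\rho$ for all $r$. Put $x_a=\E[Y_{\rho\wedge n_a}^{(m_{a+1}+\dots+m_p)}]$. Applying \eqref{def} at $n_{a-1}$, on the event $\{\rho>n_{a-1}\}$, gives
\[
x_{a-1}\ge x_a-\eps_\kappa(m_a,n_a-n_{a-1})\,\E\big[U_\rho1_{\{\rho>n_{a-1}\}}\big].
\]
Also $x_0\le\E[Y_0^{(m)}]$ and $x_p\ge\E[U_\rho1_{\{\rho\le n_p\}}]$. H\"older's inequality gives $\E[U_\rho1_{\{\rho>k\}}]\le f(k+1)$, and summing completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arr}]
(i) Use Lemma~\ref{lem:arr} with $n=m+1$, $p=1$ and $m_1=n_1=m$, together with Theorem~\ref{thm:main}(i).

(ii) For the lower bound, take $n=m+1$, where $\eps_\kappa\ge c/(1+m)$. If $\kappa<\infty$, take also $n=\kappa m+1$, where $\eps_\kappa=1$.

For the upper bound we may assume that $m$ is large, since $\mathcal E_\kappa\le1$. Put $\kappa_0=\min\{\kappa,m^{1/g}\}$, $p=\max\{1,\lfloor\log_2\kappa_0\rfloor\}$, and
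\[
m_a=\Big\lfloor\frac m{4\min\{a,p+1-a\}^2}\Big\rfloor\ge\frac m{8a^2},\qquad n_a-n_{a-1}=2^{a-1}m_a.
\]
Then $\sum_am_a\le m$, and the term $a=1$ in Lemma~\ref{lem:arr} vanishes. For $a\ge2$ we have $2^a\le\kappa$, so \eqref{crude} bounds the $a$-th term by a constant times $a^5m^{-1}(2^am/a^2)^{-g}$. These terms sum to $O(m^{-1-g})$. Finally $n_p\ge\kappa_0m/32$, so $f(n_p+1)=O(m^{-g}(\kappa^{-g}+m^{-1}))$.

(iii) Put $n_\pm=\lfloor\Lambda\pm3\sqrt{\Lambda\ln\Lambda}\rfloor$. Chernoff's bound gives $f(n_-)\to1$ and $f(n_++1)=o(1/\Lambda)$. By Lemma~\ref{lem:arr},
\[
f(n_-)\,\eps_\kappa(m,n_-)\le\mathcal E_\kappa(m)\le\eps_\kappa(m,n_+)+f(n_++1).
\]
Since $m-n_\pm/\kappa\sim s$, Theorem~\ref{thm:main}(iii) gives the result.
\end{proof}

\end{document}
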